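# Beyond Grids and Counts: A Short Proof of the Optimal Error for Private Individual Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Private Individual Computation (PIC) uses shuffled reports to give each user a personalized output, so its utility depends on the accuracy of a single report. Wang et al. showed that, for $n$ users with data in the $d$-dimensional unit ball and fixed privacy parameters, the optimal mean squared error has order $n^{-2/(d+2)}$. Their lower bound discretizes the domain, and their upper bound invokes a general theorem on privacy amplification. This paper proves both bounds directly. The lower bound takes two applications of Markov's inequality. The amplification theorem, which we prove in full, takes one application of Hoeffding's inequality. Both error bounds hold for every $n$ and every $\delta\in(0,1)$, with explicit constants independent of the dimension.

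## 1 Introduction

Services such as ride matching and neighbor search need personal data from many users. In the shuffle model of differential privacy (DP) [4, 5, 6], users randomize their data locally, and a shuffler hides who sent which report. Wang et al. [13] introduced PIC to return individual outputs in this model without losing anonymity.

Their main theoretical result determines how accurate one report can be. Every randomizer that is private after shuffling has error $\tilde\Omega(n^{-2/(d+2)})$ [13, Theorem 6.2], and their *Minkowski Response* attains this rate [13, Theorem 6.3].

A proof must overcome two challenges. First, the lower bound concerns arbitrary randomizers, which need not be locally private. The proof in [13] truncates the output to a cube, partitions the cube into a grid, estimates the error in two ways through a transition matrix, and establishes a dichotomy for each cell. Second, the upper bound needs privacy amplification when the local budget is close to $\log n$. For this, [13] cites the theorem of Feldman, McMillan and Talwar [7], which contains most of the difficulty.

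**Our contributions.** We give a short argument for each challenge.

- **Lower bound.** We place all users at one boundary point and move one of them to a random point of the opposite half-ball. Averaging the DP inequality for a single event gives the result, with no truncation, grid, packing or case analysis.
- **Upper bound.** We compute densities relative to the midpoint of the differing user's two output distributions. They take the form $1\pm\bar g$, where $\bar g$ is an average of bounded, centered, independent variables. Hoeffding's inequality then gives amplification. This also proves the DP theorem for PIC [13, Theorem 5.2], with a smaller constant.

Beyond elementary probability, the only result we use without proof is Hoeffding's inequality.

**Organization.** Section 2 discusses earlier proofs. Sections 3 and 4 give the definitions and the problem. Section 5 treats privacy, and Section 6 treats the error bounds. Sections 7 and 8 discuss the scope and conclude. Appendices A–C contain the three main proofs.

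## 2 Related Works

### 2.1 Lower Bounds in the Shuffle Model

Balle et al. [2] established the rate for $d=1$ with a grid argument. They also identified the tension behind our proof: hiding one user requires other users to report far from their own data. Wang et al. [13] extended the grid argument to higher dimensions, and Asi et al. [1] concurrently obtained the corresponding exponent for vector summation. Takagi and Liew [12] studied sharp constants for unbiased estimation in a different regime, where the privacy budget tends to zero.

Our lower bound is closest in form to the *multi-message* lower bound of [1, Section 2.1]. That proof observes that a short list of reconstructions cannot cover a large packing. Averaging over a random target is also standard in reconstruction bounds [3]. With one message per user, this covering argument alone gives only $n^{-2/d}$. We obtain the correct exponent by placing the target far from the other users and applying Markov's inequality to their reports too.

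### 2.2 Privacy Amplification via Shuffling

The *privacy blanket* analysis [2] extracts an input-independent component from the randomizer. It bounds the divergence through a sum of independent variables, applies concentration, and averages over the number of blanket messages. Its generic bound scales as $e^\epsilon/\sqrt n$, which is too weak for the optimal rate.

The *clone* analysis [7] achieves $e^{\epsilon/2}/\sqrt n$ by letting other users imitate the differing user. It represents the randomizer through binary randomized response, reduces to a pair of binomial counts, and bounds their divergence using tail estimates and advanced joint convexity.

Our proof runs the density computation of [2] on the mixture used in [7]. Both ingredients belong to those papers. Combining them makes the randomized response representation, the reduction to counts and the convexity step unnecessary. Su et al. [10] place blankets and clones in a common framework to compute tight numerical bounds. Related likelihood-ratio methods appear in [9, 11].

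## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$ and $\mathbb B_r(x)$ for the closed ball of radius $r$ around $x$, with $\mathbb B_r=\mathbb B_r(0)$. The local privacy budget is $\epsilon$, and the budget after shuffling is $\epsilon_c$. Logarithms are natural. Note that $\tanh(\epsilon/2)=\frac{e^\epsilon-1}{e^\epsilon+1}$.

### 3.1 Privacy Definitions

**Definition 3.1 (Hockey-stick divergence).** If $P,Q$ have densities $p,q$ with respect to a measure $\mu$, then
$$D_\epsilon(P\|Q)=\int(p-e^\epsilon q)_+\,d\mu=\sup_E\big(P(E)-e^\epsilon Q(E)\big).$$
We call $P,Q$ *$(\epsilon,\delta)$-indistinguishable* if this quantity is at most $\delta$ in both orders.

Two facts follow from the definition. Applying the same randomized map to $P$ and $Q$ cannot increase the divergence (*data processing*). If the observation includes a variable $W$ with the same law in both experiments, then the divergence is the average over $W$ of the conditional divergences.

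**Definition 3.2 (Local DP).** A randomizer $\mathcal R$ is *$\epsilon$-LDP* if $\mathcal R(x)\le e^\epsilon\mathcal R(x')$, as measures, for all inputs $x,x'$.

**Definition 3.3 (Shuffle DP).** For $X=(x_1,\dots,x_n)$, let $\mathcal S\circ\mathcal R(X)$ be the list of independent reports $\mathcal R(x_1),\dots,\mathcal R(x_n)$ in uniformly random order. We say that $\mathcal S\circ\mathcal R$ is *$(\epsilon_c,\delta)$-DP* if its outputs are $(\epsilon_c,\delta)$-indistinguishable on any two datasets that differ in one entry.

### 3.2 Hoeffding's Inequality

If $\xi_1,\dots,\xi_k$ are independent, have mean zero and lie in $[-\theta,\theta]$, then for every $t>0$ [8],
$$\mathbb P\Big[\frac1k\sum_{j=1}^k\xi_j>t\Big]\le e^{-kt^2/(2\theta^2)}.$$

## 4 Problem Settings

### 4.1 The PIC Protocol

In the protocol of [13], users are divided into groups, and each group shares a randomizer $\mathcal R$.

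1. A user with data $x$ generates a fresh key pair $(pk,sk)$ and submits $\mathsf{Enc}_{pk_c}(pk\,\|\,\mathcal R(x))$, where $pk_c$ is the server's public key.
2. An ideal shuffler permutes each group's messages, uniformly and independently, and passes them to the server.
3. The server decrypts the messages, computes an output for each, and publishes that output encrypted under the accompanying key, together with the key.

A static semi-honest adversary corrupts some users and possibly the server. Its view $\mathcal A(X)$ consists of the public information, the corrupted parties' states and received messages, and the shuffled positions of the corrupted users.

### 4.2 Single Report Error

For a randomizer $\mathcal R$ on $\mathbb B_1$ with any message space, and an estimator $f$ from messages to $\mathbb R^d$, define
$$\mathrm{Err}(f\circ\mathcal R)=\sup_{x\in\mathbb B_1}\mathbb E\,\|f(\mathcal R(x))-x\|^2 .$$
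The problem is to minimize this error subject to $\mathcal S\circ\mathcal R$ being $(\epsilon_c,\delta)$-DP for $n$ users.

## 5 Privacy Analysis

**Theorem 5.1 (Differential Privacy).** *Let $\epsilon,\epsilon_c>0$ and $\delta\in(0,1)$, let $\mathcal R$ be $\epsilon$-LDP, and suppose that*
$$n\tanh^2(\epsilon_c/2)\ \ge\ 3e^\epsilon\tanh^2(\epsilon/2)\log(2/\delta).\tag{1}$$
*Then $\mathcal S\circ\mathcal R$ is $(\epsilon_c,\delta)$-DP for $n$ users. Likewise, the PIC views $\mathcal A(X)$ and $\mathcal A(X')$ are $(\epsilon_c,\delta)$-indistinguishable whenever $X,X'$ differ at one honest user whose group uses $\mathcal R$ and has $n$ honest members.*

*In particular, if $n\ge16e^\epsilon\log(2/\delta)$, one may take*
$$\epsilon_c=\log\Big(1+\frac{e^\epsilon-1}{e^\epsilon+1}\sqrt{\frac{48e^\epsilon\log(2/\delta)}{n}}\Big).\tag{2}$$

Under the same condition on $n$, Theorem 5.2 of [13] has the larger quantity $\sqrt{64e^\epsilon\log(4/\delta)/n}+8e^\epsilon/n$ in place of the square root in (2). It therefore follows from Theorem 5.1.

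The idea is that about $ne^{-\epsilon}$ users send samples from the midpoint of the differing user's two distributions. Relative to this midpoint, both distributions have density at most $2$, however large $\epsilon$ is. Shuffling averages these bounded densities, and the average concentrates. The proof is in Appendix B.

## 6 Optimal Randomizers

### 6.1 Randomizer Design

We use Minkowski Response [13], in a parametrization that shortens the calculations. For $e^\epsilon>2$, put
$$u=(e^\epsilon-1)^{-1/(d+2)},\qquad r=\frac{u}{1-u},\qquad\beta=\frac1{1+u^2}.$$
These parameters satisfy
$$r=u(1+r),\qquad 1-\beta=\beta u^2.\tag{3}$$
On input $x\in\mathbb B_1$, draw $y$ uniformly from $\mathbb B_r(x)$ with probability $\beta$, and uniformly from $\mathbb B_{1+r}$ otherwise. The report is $\mathcal R(x)=y/\beta$.

### 6.2 Analysis of Minkowski Response

**Theorem 6.1 (Local Privacy Guarantee).** *Minkowski Response is $\epsilon$-LDP.*

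*Proof.* We have $\mathbb B_r(x)\subseteq\mathbb B_{1+r}$. On $\mathbb B_{1+r}$, the density of $y$ takes two values, neither of which depends on $x$. By (3), their ratio is
$$1+\frac{\beta}{1-\beta}\Big(\frac{1+r}{r}\Big)^d=1+u^{-(d+2)}=e^\epsilon.\qquad\square$$

We turn to the error of an arbitrary randomizer. A user holding $z$ usually produces an estimate near $z$. Privacy requires such an estimate to appear with comparable probability when everyone holds a distant point $v$. This requires some user to make a large error and also to land near $z$. For a random $z$, the bounds on these two events multiply. Appendix C turns this into the following theorem.

**Theorem 6.2 (Error Lower Bound).** *Let $d,n\ge1$, $\epsilon_c\ge0$ and $\delta\in[0,1)$. If $\mathcal S\circ\mathcal R$ is $(\epsilon_c,\delta)$-DP on $\mathbb B_1^n$, then every estimator $f$ satisfies*
$$\mathrm{Err}(f\circ\mathcal R)\ \ge\ \frac{1-\delta}{8}\,\big(e^{\epsilon_c}n\big)^{-2/(d+2)}.$$

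The matching upper bound combines Theorem 5.1 with a second-moment calculation, given in Appendix A.

**Theorem 6.3 (Error Upper Bound).** *Let $d,n\ge1$, $\epsilon_c>0$ and $\delta\in(0,1)$, and put*
$$N=\frac{n\tanh^2(\epsilon_c/2)}{6\log(2/\delta)}.$$
*There is a randomizer $\mathcal R:\mathbb B_1\to\mathbb R^d$ such that $\mathcal S\circ\mathcal R$ is $(\epsilon_c,\delta)$-DP for $n$ users and*
$$\mathrm{Err}(\mathcal R)\le 11\,N^{-2/(d+2)}.$$
*When $N\ge2^{d+2}$, Minkowski Response with $e^\epsilon=1+N$ has these properties and is unbiased.*

For $\epsilon_c=O(1)$ and $\delta\le1/2$, we have $\tanh(\epsilon_c/2)=\Omega(\epsilon_c)$ and $\log(2/\delta)\le2\log(1/\delta)$. The bound then becomes
$$\mathrm{Err}(\mathcal R)=O\bigg(\Big(\frac{\log(1/\delta)}{n\epsilon_c^2}\Big)^{2/(d+2)}\bigg),$$
as stated in [13]. For fixed $\epsilon_c$ and $\delta$, Theorems 6.2 and 6.3 show that the optimal error is $\Theta(n^{-2/(d+2)})$, and that Minkowski Response attains this order for all large $n$.

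## 7 Discussions

**Parameter ranges.** The lower bound derived in [13] contains a factor $1/2-\delta$, which vanishes at the endpoint $\delta=1/2$ of the stated range. Theorem 6.2 covers every $\delta<1$ and does not require $d$ to be fixed. Theorem 6.3 needs no lower bound on $n$.

**Hypercube domains.** Since $\mathbb B_1\subseteq[-1,1]^d\subseteq\mathbb B_{\sqrt d}$, the lower bound also holds on the cube. By rescaling, the upper bound holds there with an extra factor $d$, as in [13].

**Scope.** As in [13], the two error bounds match in $n$, and we do not claim that they match in $\epsilon_c$ or $\delta$. Theorem 5.1 concerns one fixed randomizer per group, which is the setting of PIC, whereas [7] also allows adaptively chosen randomizers. The simulation-based security statement [13, Theorem 5.1] is a separate cryptographic claim, which we neither use nor reprove.

## 8 Conclusion

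We gave self-contained proofs of the optimal single report error in PIC and of the protocol's DP guarantee. A random target in a half-ball replaces the grid in the lower bound. Densities relative to a midpoint distribution replace the reduction to binomial counts in the upper bound.

## Appendix A. Proof of the Error Upper Bound (Theorem 6.3)

If $N<2^{d+2}$, always report $0$. This is perfectly private and has error $1<4N^{-2/(d+2)}$.

Otherwise, use Minkowski Response with $e^\epsilon=1+N\le2N$. The right side of (1) is at most $6N\log(2/\delta)=n\tanh^2(\epsilon_c/2)$, so Theorems 6.1 and 5.1 give $(\epsilon_c,\delta)$-DP.

Since $\mathbb E\,y=\beta x$, the report $y/\beta$ is unbiased. By (3),
$$\mathbb E\|y\|^2\le\beta(\|x\|^2+r^2)+(1-\beta)(1+r)^2=\beta(\|x\|^2+2r^2).$$
Here $u=N^{-1/(d+2)}\le1/2$, so $r\le2u$. Therefore
$$\mathbb E\|y/\beta-x\|^2=\frac{\mathbb E\|y\|^2}{\beta^2}-\|x\|^2\le u^2\|x\|^2+2(1+u^2)r^2\le11u^2.\qquad\square$$

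## Appendix B. Privacy Proof (Theorem 5.1)

Put $\gamma=e^{-\epsilon}$, $\theta=\tanh(\epsilon/2)$ and $t=\tanh(\epsilon_c/2)$.

**The midpoint.** Suppose that $X,X'$ differ at user 1, and let $M=\frac12\big(\mathcal R(x_1)+\mathcal R(x_1')\big)$. The densities of $\mathcal R(x_1)$ and $\mathcal R(x_1')$ with respect to $M$ sum to $2$. They therefore equal $1+g$ and $1-g$ for a function $g$ with $\mathbb E_M\,g=0$. Local privacy gives $1\pm g\le e^\epsilon(1\mp g)$, that is, $|g|\le\theta$.

Local privacy also gives $\mathcal R(x_i)\ge\gamma M$. So we may let each user $i\ge2$ independently draw from $M$ with probability $\gamma$, and from $(\mathcal R(x_i)-\gamma M)/(1-\gamma)$ otherwise. Let $W$ record the users who take the second option, together with their reports. The law of $W$ is the same under $X$ and $X'$.

**The shuffled reports.** Let $(y_1,\dots,y_k)$ be the remaining reports in uniformly random order, where $k-1\sim\mathrm{Bin}(n-1,\gamma)$. Given $W$, the report of user 1 occupies a uniform position among $k-1$ independent samples from $M$. The density of the list with respect to $M^{\otimes k}$ is thus $1+\bar g$ under $X$ and $1-\bar g$ under $X'$, where
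$$\bar g=\frac1k\sum_{j=1}^k g(y_j).$$
Appending the reports in $W$ and shuffling again produces the output of $\mathcal S\circ\mathcal R$. By the two facts in Section 3.1,
$$D_{\epsilon_c}\big(\mathcal S\circ\mathcal R(X)\,\|\,\mathcal S\circ\mathcal R(X')\big)\le\mathbb E_k\,\mathbb E_{M^{\otimes k}}\big(1+\bar g-e^{\epsilon_c}(1-\bar g)\big)_+ .$$

The integrand is at most $2$, and it vanishes unless $\bar g>t$. If $t\ge\theta$, the divergence is therefore zero. Otherwise $a=t^2/(2\theta^2)\le1/2$, and Hoeffding's inequality bounds the divergence by
$$2\,\mathbb E\,e^{-ak}=2e^{-a}(1-\gamma+\gamma e^{-a})^{n-1}\le2\big(1-\gamma(1-e^{-a})\big)^n\le2e^{-2n\gamma a/3}\le\delta .$$
The last two steps use $1-e^{-a}\ge\frac a{1+a}\ge\frac{2a}3$ and condition (1). Exchanging $X$ and $X'$ gives the other order.

**The PIC view.** Condition on the coins of all parties except the $n$ honest members of the group, on the other groups' permutations, and on the corrupted users' positions. Their joint law does not depend on the data. The $n$ honest messages fill the remaining positions in uniformly random order, and the adversary's view is the same function of this list under $X$ and $X'$. Each of these messages is generated independently by $x\mapsto\mathsf{Enc}_{pk_c}(pk\,\|\,\mathcal R(x))$, with a fresh $pk$ and fresh coins. This randomizer is $\epsilon$-LDP by data processing, so the bound just proved applies.

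**Formula (2).** Let $s=\sqrt{3e^\epsilon\log(2/\delta)/n}$, which is less than $1/2$ by the assumption on $n$. Formula (2) says that $e^{\epsilon_c}=1+4\theta s$. Hence $t=2\theta s/(1+2\theta s)\ge\theta s$, which is condition (1). $\square$

## Appendix C. Proof of the Error Lower Bound (Theorem 6.2)

Let $\sigma^2=\mathrm{Err}(f\circ\mathcal R)$, which we may assume is finite. Fix a unit vector $v$ and a radius $\rho\in(0,1/2]$, and put $Y=f(\mathcal R(v))$.

For $z\in\mathbb B_1$, consider the event that some shuffled report $y$ satisfies $\|f(y)-z\|\le\rho$. On the dataset $(z,v,\dots,v)$, its probability is at least $1-\sigma^2/\rho^2$, by Markov's inequality for the first user. On $(v,\dots,v)$, its probability is at most $n\,\mathbb P[\|Y-z\|\le\rho]$, by the union bound. Privacy gives
$$1-\frac{\sigma^2}{\rho^2}\le e^{\epsilon_c}n\,\mathbb P\big[\|Y-z\|\le\rho\big]+\delta.\tag{4}$$

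Let $Z$ be uniform on the half-ball $\{z\in\mathbb B_1:\langle z,v\rangle\le0\}$ and independent of $Y$. Since $\|Z-v\|\ge1$, the event $\|Y-Z\|\le\rho$ forces $\|Y-v\|\ge1/2$. Given any value of $Y$, that event has probability at most $2\rho^d$, by comparing volumes. A second application of Markov's inequality yields
$$\mathbb P\big[\|Y-Z\|\le\rho\big]\le2\rho^d\;\mathbb P\big[\|Y-v\|\ge1/2\big]\le8\rho^d\sigma^2 .$$

Averaging (4) over $z=Z$ now gives
$$1-\delta\le\sigma^2\big(\rho^{-2}+8e^{\epsilon_c}n\rho^d\big).$$
Take $\rho=\frac12(e^{\epsilon_c}n)^{-1/(d+2)}$. The factor in parentheses equals $(4+2^{3-d})(e^{\epsilon_c}n)^{2/(d+2)}$, which is at most $8(e^{\epsilon_c}n)^{2/(d+2)}$. $\square$
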